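# Adaptive combinations of kernel machines: the cost of splitting the training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer machines in which $\ell$ examples are split into $T$ disjoint sets of size $r$, a kernel machine is trained on each set, and a linear combination of these machines is learned from the same $\ell$ examples. For the square loss we show that, with suitable regularization, the combination attains the rate of a single machine trained on all the data, *for every number of machines from $1$ to $\ell$*. We assume a bounded kernel, bounded outputs with conditional variance bounded below, and a regression function in the RKHS. Nothing is assumed about the input distribution. Separable classification behaves differently. With a suitable cost parameter, and a second layer regularized by the RKHS norm, a combination of support vector machines has error at most $\min\{1/r,\sqrt r/\ell\}\le \ell^{-2/3}$, up to logarithms and a factor depending on the margin. No rule for learning the coefficients improves the exponent $2/3$ uniformly over splits and margins.

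**Keywords:** Combinations of Machines, Stacking, Divide and Conquer, Kernel Machines

## 1. Introduction

An ensemble of kernel machines trained on small subsamples can be combined with fixed coefficients or with learned ones. Evgeniou, Pontil and Elisseeff (2004) analyzed the first case through the leave-one-out error and stability. For the second case, which they called *adaptive combinations*, they reported experiments in which performance was essentially unchanged even when each machine saw 1% of the data. They left the analysis of such machines open. The difficulty is that the second layer uses the kernel $\sum_t f_t(\mathbf x)f_t(\mathbf x')$, which depends on the very examples it is trained on.

Fixed coefficients have since been studied in depth under the name *divide and conquer*. An average of kernel ridge machines attains the minimax rate provided there are not too many of them (Zhang et al., 2015; Lin et al., 2017), and such a restriction is necessary (Shang and Cheng, 2017; Liu et al., 2018). The admissible number of machines can be increased with unlabeled data (Chang et al., 2017) or with several rounds of communication (Lin et al., 2020). Dobriban and Sheng (2020) computed optimal weights for linear ridge regression in a high-dimensional random-effects model. Cortes et al. (2011) gave margin bounds for learned ensembles of kernel predictors. To our knowledge, it has not been shown that learning the coefficients recovers the full-sample rate for every split.

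In this paper we prove that it does, for the square loss and under the assumptions listed in the abstract. The result concerns the two-layer architecture of Evgeniou et al. (2004) on disjoint subsamples: the second layer is an ordinary linear machine, and it reuses the training set.

Two mechanisms are at work. Let $d$ be the effective dimension of the problem at the optimal level of regularization. With fewer than about $d$ machines, each has enough data for averaging to work. With more, each machine is biased, but their *fluctuations* span enough directions for the second layer to remove the bias. The two ranges meet with no gap. Thus the instability of the individual machines, which voting seeks to suppress, is what an adaptive combination exploits.

The second mechanism is related to Nyström and sketching methods (Balcan et al., 2006; Rudi et al., 2015; Yang et al., 2017; Chen and Yang, 2021). There the random subspace is designed by the user. Here it is produced by training, it depends on the labels, and the main task is to show that trained machines fluctuate enough. Our claims are statistical. We do not claim a computational advantage over those methods.

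We then consider support vector machines (SVMs) on separable data, where a single machine has error $O(1/\ell)$. In the worst case, and up to arbitrarily small powers of $\ell$, learned coefficients gain nothing over one member of the ensemble when $T\le\ell^{1/3}$. Beyond this threshold, with a small cost parameter, they gain a factor $\sqrt{T^3/\ell}$ up to logarithms.

Section 2 fixes the notation and recalls some known tools. Section 3 treats the square loss, and Section 4 gives upper and lower bounds for SVMs.

## 2. Background and Notations

The examples $(\mathbf x_i,y_i)$, $i=1,\dots,\ell$, with $\ell\ge3$, are drawn independently from a distribution $P$. The kernel satisfies $K(\mathbf x,\mathbf x)\le1$ and defines a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. We write $K_{\mathbf x}=K(\mathbf x,\cdot)$. Any bias term is included in the kernel.

*Table I. Notation.*

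| Symbol | Meaning |
|---|---|
| $\Vert f\Vert$, $\langle f,g\rangle$ | Norm and inner product of $\mathcal H$ |
| $\Vert f\Vert_P$, $\Vert f\Vert_\ell$ | $L^2$ norm under $P$ and on the training inputs |
| $\Sigma$, $\hat\Sigma$ | The operator $\mathbb E[K_{\mathbf x}\otimes K_{\mathbf x}]$ and its empirical version |
| $d(\lambda)$ | Effective dimension, $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ |
| $\mathrm{Err}(f)$ | Misclassification error, $P(yf(\mathbf x)\le0)$ |
| $\kappa$ | An absolute constant, not always the same |

### 2.1. ADAPTIVE COMBINATIONS

Let $\ell=rT$. The indices $1,\dots,\ell$ are split, independently of the data, into disjoint sets $I_1,\dots,I_T$ of size $r$. Machine $f_t$ is trained on the examples in $I_t$. For $c\in\mathbb R^T$ we set
$$F_c=\sum_{t=1}^T c_tf_t .$$
In a *voting* combination $c$ is fixed in advance. In an *adaptive* combination it is learned from all $\ell$ examples, and its entries may have either sign.

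### 2.2. KNOWN TOOLS

The first lemma follows from the Bernstein inequality for operators (Minsker, 2017; see also Rudi et al., 2015).

LEMMA 2.1. *Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathcal H$ with $\|\xi_i\|\le R$. Let $S=\mathbb E[\xi_1\otimes\xi_1]$ and let $\hat S$ be its empirical version. If $\nu\ge\kappa R^2\ln(2n/\eta)/n$, then with probability at least $1-\eta$,*
$$\tfrac12(S+\nu)\preceq\hat S+\nu\preceq\tfrac32(S+\nu).$$

The second combines the VC dimension bound of Goldberg and Jerrum (1995) with the uniform law of large numbers (Talagrand, 1994).

LEMMA 2.2. *Consider events indexed by $w\in\mathbb R^k$ such that membership of any given sample point is decided by one quadratic inequality in $w$. With probability at least $1-\eta$, their frequencies in $J$ independent trials are all within $\kappa\sqrt{(k+\ln(1/\eta))/J}$ of their probabilities.*

The third follows from the margin bound of McAllester (2003), applied at margin $1/2$.

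LEMMA 2.3. *Let $y\in\{-1,1\}$ and $H[F]=\sum_{i=1}^\ell(1-y_iF(\mathbf x_i))_++\|F\|^2$. With probability at least $1-1/\ell$, every $F\in\mathcal H$ satisfies*
$$\mathrm{Err}(F)\le\kappa\,(1+H[F])\,\frac{\ln^2\ell}{\ell}.$$

## 3. Adaptive Combinations of Least Squares Machines

In this section both layers use the square loss:
$$f_t=\arg\min_{f\in\mathcal H}\ \sum_{i\in I_t}(y_i-f(\mathbf x_i))^2+\gamma\|f\|^2, \tag{1}$$
$$\hat c=\arg\min_{c\in\mathbb R^T}\ \frac1\ell\sum_{i=1}^\ell(y_i-F_c(\mathbf x_i))^2+\tau|c|^2,\qquad \hat F=F_{\hat c}. \tag{2}$$
Let $f^*(\mathbf x)=\mathbb E[y\mid\mathbf x]$. We assume that, almost surely,
$$|y|\le1,\qquad \mathrm{Var}(y\mid\mathbf x)\ge\sigma^2>0,\qquad f^*\in\mathcal H,\quad\|f^*\|\le B. \tag{3}$$

THEOREM 3.1. *For all $B,\sigma>0$ and $\Gamma\ge1$ there is a constant $M$ with the following property. Assume (3), and let $\lambda>0$ satisfy*
$$\ell\lambda\ge M\,(d(\lambda)+\ln\ell). \tag{4}$$
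*Take any split $\ell=rT$, any $\gamma$ with $\Gamma^{-1}\le\gamma/(1+r\lambda)\le\Gamma$, and $\tau=\ell\lambda^2/\gamma$. Then*
$$\mathbb E\,\|\hat F-f^*\|_P^2\le M\lambda .$$

Neither (4) nor the conclusion involves $T$. Apart from the additive $\ln\ell$, condition (4) is the usual balance between the squared bias $\lambda$ and the variance $d(\lambda)/\ell$ of one machine trained on all the data. If $d(\lambda)=O(\lambda^{-p})$ with $0<p<1$, the theorem gives the minimax rate $\ell^{-1/(1+p)}$ (Caponnetto and De Vito, 2007), with no logarithmic factor. For an arbitrary bounded kernel it gives $\ell^{-1/2}$.

When $r\le1/\lambda$ one may take $\gamma=1$, so the first layer needs no tuning. The lower bound on the variance can always be enforced. It suffices to train on the outputs $(y_i+s_i)/2$, where the $s_i$ are independent random signs, and to double the result.

No such theorem holds for fixed coefficients.

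PROPOSITION 3.1. *For every $r$ there is a problem satisfying (3) with $B=1$, $\sigma^2=3/4$ and $d(\lambda)\le2$, such that $\mathbb E\|F_c-f^*\|_P^2\ge1/(64r)$ for every $T$, every $\gamma>0$ and every non-random $c$.*

**Proof:** Take two inputs $\mathbf a,\mathbf b$ with orthonormal features, where $\mathbf b$ has probability $1/(8r)$, and labels $\pm1$ with mean $1/2$. If an input occurs $N$ times in a subsample, the conditional mean of the output there is $\psi(N)=N/(2N+2\gamma)$. With probability at least $7/8$ the subsample contains only $\mathbf a$. Hence $\mathbb Ef_t(\mathbf a)\ge7\psi(r)/8$ and $0\le\mathbb Ef_t(\mathbf b)\le\psi(r)/8$, so $|\mathbb EF_c(\mathbf b)|\le|\mathbb EF_c(\mathbf a)|/7$. Therefore the bias is at least $1/2$ at $\mathbf a$ or at least $5/14$ at $\mathbf b$. □

On this problem Theorem 3.1 gives error $O(\ln\ell/\ell)$ for every $r$.

The proof of the theorem rests on four lemmas. The first controls the capacity of the data-dependent kernel. The other three show that the machines span a good approximation of $f^*$.

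Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $B,\sigma,\Gamma$, and $M$ is chosen last. Put $d=d(\lambda)$, $m=\ell\lambda$, and
$$\|f\|_+^2=\|f\|_P^2+\lambda\|f\|^2,\qquad\|v\|_-^2=\langle v,(\Sigma+\lambda)^{-1}v\rangle .$$
These two norms are dual. Let $\Pi$ project on the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$, and let $Q=I-\Pi$. Then
$$\operatorname{rank}\Pi\le2d,\qquad Q\Sigma Q\preceq\lambda,\qquad\operatorname{tr}Q\Sigma Q\le2\lambda d,\qquad\|Qv\|^2\le2\lambda\|v\|_-^2. \tag{5}$$
With $A_t=\sum_{i\in I_t}K_{\mathbf x_i}\otimes K_{\mathbf x_i}$ and $e_i=y_i-f^*(\mathbf x_i)$, the solution of (1) is
$$f_t=A_t(A_t+\gamma)^{-1}f^*+(A_t+\gamma)^{-1}\sum_{i\in I_t}e_iK_{\mathbf x_i}. \tag{6}$$
We call these two terms the signal and the noise. Finally, Lemma 2.1 with $\nu=\lambda/2$ shows that, with probability at least $1-\ell^{-3}$,
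$$\tfrac12\Sigma-\tfrac\lambda4\preceq\hat\Sigma\preceq\tfrac32\Sigma+\tfrac\lambda4. \tag{7}$$

### 3.1. CAPACITY OF THE SECOND LAYER

LEMMA 3.1. *With probability $1-O(\ell^{-3})$, all $v\in\mathcal H$ and $c\in\mathbb R^T$ satisfy*
$$\sum_t\langle v,Qf_t\rangle^2\lesssim\frac m\gamma\|v\|^2,\qquad\lambda\|QF_c\|^2\lesssim\tau|c|^2. \tag{8}$$

**Proof:** Since $\tau=\lambda m/\gamma$, both inequalities bound the norm of the operator $c\mapsto QF_c$. It suffices to prove the first.

By (5) and (7), $\sum_tQA_tQ\preceq2m$. The signal in (6) satisfies
$$\langle Qv,A_t(A_t+\gamma)^{-1}f^*\rangle^2\le\frac{B^2}\gamma\langle Qv,A_tQv\rangle , \tag{9}$$
so its total contribution has the required size.

Let $\zeta_t$ be $\sqrt\gamma\,Q$ applied to the noise in (6), and let $N_t=\gamma QA_t(A_t+\gamma)^{-2}Q$. Then $N_t\preceq I$ and $N_t\preceq QA_tQ/\gamma$. The trace of $QA_tQ$ is a sum of $r$ independent variables in $[0,1]$, each of mean at most $2\lambda d$. By Bernstein's inequality, except with probability $(T+1)e^{-m}$,
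$$\max_t\operatorname{tr}QA_tQ\lesssim r\lambda d+m,\qquad\sum_t\operatorname{tr}QA_tQ\lesssim md+m .$$
As $d\le m$ and $\gamma\asymp1+r\lambda$, there is a constant multiple $m'\ge m$ of $m$ for which
$$\sum_tN_t\preceq m',\qquad\max_t\operatorname{tr}N_t\le m',\qquad\sum_t\operatorname{tr}N_t\le m'^2. \tag{10}$$

Condition on inputs satisfying (10), and work in the finite-dimensional span of the $QK_{\mathbf x_i}$. We use the variational method, as in Zhivotovskiy (2024). For fixed $\theta$, Hoeffding's lemma shows that the variables $\langle\theta,\zeta_t\rangle$, which are independent, are sub-Gaussian with variance proxies $\langle\theta,N_t\theta\rangle$. A sub-Gaussian $X$ with proxy $s^2\le8$ satisfies $\mathbb Ee^{X^2/32}\le e^{s^2/16}$. Thus $\mathbb Ee^{\Psi(\theta)/32}\le1$, where
$$\Psi(\theta)=\sum_t\Big(\langle\theta,\zeta_t\rangle^2\,\mathbf 1_{\langle\theta,N_t\theta\rangle\le8}-2\langle\theta,N_t\theta\rangle\Big).$$
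By Markov's inequality, except with probability $e^{-m'}$, the integral of $e^{\Psi/32}$ under $\mathcal N(0,I/m')$ is at most $e^{m'}$. The Donsker–Varadhan inequality then gives, simultaneously for all unit vectors $v$ and with $\theta\sim\mathcal N(v,I/m')$,
$$\mathbb E_\theta\Psi(\theta)\le32\,(m'+m'/2)=48m'.$$

By (10), the numbers $\mathbb E_\theta\langle\theta,N_t\theta\rangle=\langle v,N_tv\rangle+\operatorname{tr}N_t/m'$ are each at most $2$, and their sum is at most $2m'$. So $\langle\theta,N_t\theta\rangle\le8$ with probability at least $3/4$. By symmetry, $\langle\theta,\zeta_t\rangle^2\ge\langle v,\zeta_t\rangle^2$ with probability at least $1/2$. Therefore $\frac14\sum_t\langle v,\zeta_t\rangle^2\le52m'$, which bounds the contribution of the noise. □

### 3.2. THE SPAN OF THE MACHINES

Define the approximation error
$$\mathcal A=\min_c\ \big(\|F_c-f^*\|_+^2+\tau|c|^2\big).$$
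The next lemma is the central step. It says that one machine has an appreciable component along every direction that matters for $f^*$. Either it has learned that direction, or the noise makes it fluctuate there. The proof is a leave-one-out argument.

Given $h>0$, call $v$ *relevant* if $\|v\|_-\le1$ and $|\langle v,f^*\rangle|\ge(B+1)\sqrt h$.

LEMMA 3.2. *If $2\lambda\le h\le1/r$, every relevant $v$ satisfies*
$$\mathbb E\min\{\langle v,f_1\rangle^2,h\}\gtrsim rh^2 .$$

**Proof:** Here $\gamma\asymp1$. Take $I_1=\{1,\dots,r\}$, write $A=A_1$, and put
$$u=\gamma(A+\gamma)^{-1}v,\qquad W=\sum_{i=1}^ru(\mathbf x_i)^2,\qquad q=\langle v,u\rangle=\|u\|^2+W/\gamma .$$
Let $A',u',W',q'$ be the same quantities with $\mathbf x_r$ left out. Then $q\le q'$, and
$$u'-u=u(\mathbf x_r)\,(A'+\gamma)^{-1}K_{\mathbf x_r}.$$
This identity gives
$$|u(\mathbf x_r)|\le|u'(\mathbf x_r)|\le(1+1/\gamma)\,|u(\mathbf x_r)| \tag{11}$$
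and $\sum_{i<r}(u'-u)(\mathbf x_i)^2\le u(\mathbf x_r)^2/\gamma$. Consequently
$$W\asymp W'+u'(\mathbf x_r)^2. \tag{12}$$

By (6),
$$Z:=\langle v,f_1\rangle=\langle v-u,f^*\rangle+\gamma^{-1}\sum_{i=1}^ru(\mathbf x_i)e_i .$$
Given the inputs, (3) implies that $\mathbb EZ^2\asymp\langle v-u,f^*\rangle^2+W$ and $\mathbb EZ^4\lesssim(\mathbb EZ^2)^2$. Applying the Paley–Zygmund inequality conditionally, we obtain
$$\mathbb E\min\{Z^2,h\}\gtrsim\mathbb E\min\{\langle v-u,f^*\rangle^2+W,\ h\}. \tag{13}$$

If $q'<h$, then $\|u\|^2<h$, so $|\langle v-u,f^*\rangle|\ge\sqrt h$. Hence the right side of (13) is at least $h\Pr(q'<h)\ge rh^2\Pr(q'<h)$. It remains to prove
$$\mathbb E\min\{W,h\}\gtrsim rh^2\Pr(q'\ge h). \tag{14}$$

Suppose $q'\ge h$. By duality, $q'^2\le\|u'\|_+^2\le\|u'\|_P^2+\lambda q'$. Since $\lambda\le q'/2$, this gives $\|u'\|_P^2\ge q'^2/2$. Also $u'(\mathbf x)^2\le\|u'\|^2\le q'$ for every $\mathbf x$. Therefore
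$$\mathbb E_{\mathbf x_r}\min\{u'(\mathbf x_r)^2,h\}\ge\frac h{q'}\|u'\|_P^2\ge\frac{h^2}2 .$$
Exchangeability, together with (11) and (12), now gives
$$\begin{aligned}\mathbb E\min\{W,h\}&=r\,\mathbb E\big[u(\mathbf x_r)^2\min\{1,h/W\}\big]\\&\gtrsim r\,\mathbb E\big[\mathbf 1_{W'\le h}\min\{u'(\mathbf x_r)^2,h\}\big]\gtrsim rh^2\Pr(q'\ge h,\ W'\le h).\end{aligned}$$
By (12) we also have $\mathbb E\min\{W,h\}\gtrsim h\Pr(W'>h)\ge rh^2\Pr(W'>h)$. Adding the two bounds proves (14). □

We make this uniform in $v$ by a small-ball argument (Koltchinskii and Mendelson, 2015).

LEMMA 3.3. *There is a constant $L=L(B,\sigma,\Gamma)\ge2$ such that, if $r\lambda\le1/L$, then $\mathcal A\lesssim\lambda$ with probability $1-O(\ell^{-3})$.*

**Proof:** Until $L$ is fixed, the hidden constants do not depend on it. Let $h=L\lambda$ and $g=\lceil1/(rh)\rceil\le2/(rh)$. Form $J=\lfloor T/g\rfloor\ge Lm/4$ disjoint groups of $g$ machines. Let $Y_j(v)$ be the sum of $\langle v,f_t\rangle^2$ over group $j$, so that $\sqrt{Y_j}$ is a seminorm.

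Fix a relevant $v$. By Lemma 3.2, the sum of $\min\{\langle v,f_t\rangle^2/h,1\}$ over a group has mean $\gtrsim1$. Its variance is at most its mean. By Paley–Zygmund there is a constant $\beta>0$, independent of $L$, with
$$\Pr(Y_j(v)\ge4\beta h)\ge4\beta .$$
From (5), (6) and (9) we get $\mathbb E\langle Qv,f_t\rangle^2\lesssim r\langle Qv,\Sigma Qv\rangle\le2r\lambda^2$. Thus $\mathbb EY_j(Qv)\lesssim h/L^2$. For large $L$ this makes $\Pr(Y_j(Qv)\ge\beta h)\le\beta$, and hence
$$\Pr(Y_j(\Pi v)\ge\beta h)\ge3\beta .$$

Apply Lemma 2.2 to the events $\{Y_j(w)\ge\beta h\}$, with $w$ in the range of $\Pi$. By (4) and (5), with probability at least $1-\ell^{-3}$ all their frequencies are within $\beta$ of their probabilities. On this event every relevant $v$ satisfies
$$\sum_t\langle\Pi v,f_t\rangle^2\ge2\beta J\cdot\beta h\ge\tfrac12\beta^2L^2m\lambda .$$
On the other hand, (5) and (8) give $\sum_t\langle Qv,f_t\rangle^2\lesssim m\lambda$, and $\tau\lesssim m\lambda$. We now fix $L$ so large that $\sum_t\langle v,f_t\rangle^2>\tau$ for every relevant $v$.

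Let $G=(\Sigma+\lambda)^{-1}+\tau^{-1}\sum_tf_t\otimes f_t$. No $v$ with $\langle v,Gv\rangle\le1$ is relevant, so every such $v$ has $|\langle v,f^*\rangle|<(B+1)\sqrt h$. This means that $\langle f^*,G^{-1}f^*\rangle\le(B+1)^2h$.

Finally take $v=G^{-1}f^*$ and $c_t=\langle v,f_t\rangle/\tau$. Then $f^*-F_c=(\Sigma+\lambda)^{-1}v$, and so
$$\mathcal A\le\langle v,Gv\rangle=\langle f^*,G^{-1}f^*\rangle\le(B+1)^2L\lambda .\qquad\square$$

In the remaining range the plain average suffices, as in Zhang et al. (2015). To reach the boundary without a logarithm we use the exchangeability argument of Mourtada and Rosasco (2022).

LEMMA 3.4. *If $r\lambda>1/L$, then $\mathbb E\mathcal A\lesssim\lambda$.*

**Proof:** Now $\gamma\asymp r\lambda$ and $\gamma\gtrsim1$. Take $c_t=1/T$, so that $\tau|c|^2=r\lambda^2/\gamma\lesssim\lambda$. Write $A=A_1$, and let the superscript $+$ indicate that one independent input $\mathbf x$ has been added to the subsample.

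The signal in (6) equals $f^*-u$, where $u=\gamma(A+\gamma)^{-1}f^*$ and $\|u\|\le B$. The algebraic inequality (11) and exchangeability give
$$\mathbb E\|u\|_P^2\lesssim\mathbb E\,u^+(\mathbf x)^2=\frac{\mathbb E\langle u^+,A^+u^+\rangle}{r+1}\le\frac{\gamma B^2}{r}\lesssim\lambda .$$
By convexity, the averaged signal contributes $\lesssim\lambda$ to $\mathbb E\|F_c-f^*\|_+^2$.

The noise terms are independent and centered, so they contribute at most
$$\frac1T\,\mathbb E\operatorname{tr}\big[(\Sigma+\lambda)A(A+\gamma)^{-2}\big]\le\frac1T\Big(\mathbb E\operatorname{tr}\Sigma(A+\gamma)^{-1}+\frac\lambda\gamma\,\mathbb E\operatorname{tr}A(A+\gamma)^{-1}\Big).$$
By concavity, $\mathbb E\operatorname{tr}A(A+\gamma)^{-1}\le d(\gamma/r)\lesssim d$, and likewise for $A^+$. The Sherman–Morrison formula and exchangeability give
$$\mathbb E\operatorname{tr}\Sigma(A+\gamma)^{-1}\le(1+1/\gamma)\,\mathbb E\langle K_{\mathbf x},(A^++\gamma)^{-1}K_{\mathbf x}\rangle\lesssim d/r .$$
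The noise therefore contributes $\lesssim d/\ell\le\lambda$. □

**Proof of Theorem 3.1:** Work on the event where (7) and (8) hold, as well as the conclusion of Lemma 3.3 if $r\lambda\le1/L$. Since $\lambda\|\Pi f\|^2\le\|f\|_P^2$, inequality (7) gives, for every $f\in\mathcal H$,
$$\|f\|_\ell^2\lesssim\|f\|_+^2\lesssim\|f\|_\ell^2+\lambda\|Qf\|^2 .$$
Together with (8) this implies
$$\|\hat F-f^*\|_+^2\lesssim\|\hat F-f^*\|_\ell^2+\tau|\hat c|^2+\lambda .$$

Let $c$ attain $\mathcal A$, and let $\xi=\ell^{-1}\sum_ie_iK_{\mathbf x_i}$. The optimality of $\hat c$ in (2) means that
$$\|\hat F-f^*\|_\ell^2+\tau|\hat c|^2\le\|F_c-f^*\|_\ell^2+\tau|c|^2+2\langle\xi,\hat F-F_c\rangle .$$
The inner product is at most $\|\xi\|_-\big(\|\hat F-f^*\|_++\sqrt{\mathcal A}\big)$. Combining these inequalities,
$$\|\hat F-f^*\|_+^2\lesssim\mathcal A+\|\xi\|_-^2+\lambda .$$
We have $\mathbb E\|\xi\|_-^2\le d/\ell\le\lambda$, and $\mathcal A$ is controlled by Lemma 3.3 or Lemma 3.4.

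It remains to bound the error on the exceptional event. Comparing with zero in (1) and (2) gives $\gamma\|f_t\|^2\le r$ and $\tau|\hat c|^2\le1$. So $\|\hat F\|^2\le\ell/(\gamma\tau)=\lambda^{-2}\le\ell^2$ always. The exceptional event has probability $O(\ell^{-3})$, and thus contributes $\lesssim1/\ell\le\lambda$. □

## 4. Adaptive Combinations of Support Vector Machines

We now let $y\in\{-1,1\}$ and assume that the distribution is separable with radius–margin ratio at most $B$:
$$\text{there is } w\in\mathcal H\text{ with }\|w\|\le B\text{ and }yw(\mathbf x)\ge1\text{ almost surely.} \tag{15}$$
Machine $f_t$ is the SVM minimizing
$$\tfrac12\|f\|^2+C\sum_{i\in I_t}(1-y_if(\mathbf x_i))_+,$$
where $C=\infty$ denotes the hard margin. With $a_i=y_iK_{\mathbf x_i}$, it has the form $\sum_{i\in I_t}\alpha_ia_i$ with $0\le\alpha_i\le C$. Points with margin below $1$ have $\alpha_i=C$, and points with margin above $1$ have $\alpha_i=0$.

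The second layer returns the minimizer $\hat F$ of the functional $H$ of Lemma 2.3 over the span of $f_1,\dots,f_T$. This is a linear SVM in $T$ variables, regularized by $\|F_c\|^2$.

THEOREM 4.1. *Under (15) there is a constant $M=M(B)$ such that, for every split $\ell=rT$,*
$$\mathbb E\,\mathrm{Err}(\hat F)\le\begin{cases}M\,\dfrac{\ln^2\ell}{r}&\text{if }C=\infty,\\[2mm] M\ln^{10}\ell\,\Big(\dfrac{\sqrt r}{\ell}+\dfrac1{T^2}\Big)&\text{if }0<C\le1/r.\end{cases}$$
*In particular, taking $C=\infty$ when $T\le\ell^{1/3}$ and $C=1/r$ otherwise,*
$$\mathbb E\,\mathrm{Err}(\hat F)\le2M\ln^{10}\ell\ \min\Big\{\frac1r,\frac{\sqrt r}\ell\Big\}\le\frac{2M\ln^{10}\ell}{\ell^{2/3}} .$$

For comparison, the guarantee of Balcan et al. (2006) for the span of $T$ random examples is of order $1/T$. The quadratic gain comes from using one set of machines to remove the directions of large variance and a second set to estimate the rest. A similar device is used in trace estimation (Meyer et al., 2021).

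**Proof:** Hidden constants depend only on $B$. By Lemma 2.3 it suffices to exhibit an element of the span with a small value of $H$.

Let $C=\infty$. For a hard-margin machine $f$ trained on $r+1$ points, the leave-one-out hinge loss at point $i$ is at most $\alpha_i$, by the Jaakkola–Haussler lemma (Lemma 3.1 of Evgeniou et al., 2004). Moreover $\sum_i\alpha_i=\|f\|^2\le B^2$. So $f_1$ has expected hinge loss at most $B^2/(r+1)$ on a new point. This gives $\mathbb EH[f_1]\le B^2(T+1)$ and proves the first bound.

Now let $C\le1/r$. All margins are then at most $1$, and $f_t=C\sum_{i\in I_t}a_i$. We may assume that $T\ge4$ and that $\ell$ is large. Put
$$\Lambda=\ln\ell,\qquad\varepsilon=M_0\Lambda^8\big((T\ell)^{-1/2}+T^{-2}\big),$$
where $M_0$ is a large constant. Note that $\varepsilon\ge M_0\Lambda^8/\ell$.

Let $n=\lfloor T/4\rfloor$. From disjoint pairs of machines form $2n$ independent vectors $(f_t-f_{t'})/(C\sqrt{2r})$, and call them $g_1,\dots,g_n,g_1',\dots,g_n'$. They are centered, with covariance $S=\Sigma-\mu\otimes\mu$, where $\mu=\mathbb Ea_1$. Each has squared norm at most $2r$. By Hoeffding's inequality in Hilbert space, the squared norm is at most $\kappa\Lambda$ except with probability $\ell^{-10}$.

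Let $R$ be the orthogonal projection on the complement of the span of the $g_k'$. Apply Lemma 2.1 to the vectors $g_k'\mathbf 1_{\|g_k'\|^2\le\kappa\Lambda}$. Their empirical second moment vanishes on the range of $R$, and the truncation changes $S$ by at most $2\ell^{-9}$ in norm. Thus, with probability at least $1-\ell^{-3}$,
$$RSR\preceq\kappa\Lambda^2/T. \tag{16}$$

Let $z=(\Sigma+\varepsilon)^{-1}w$, so that $\|z\|\le B/\varepsilon$ and $\langle z,\Sigma z\rangle\le B^2/\varepsilon$. The sample mean $\hat\mu$ of the $a_i$ lies in the span of the machines. Therefore so do
$$\hat w=\frac1n\sum_k\langle g_k,z\rangle g_k+\langle\mu,z\rangle\hat\mu\qquad\text{and}\qquad F=\hat w+(I-R)(\Sigma z-\hat w).$$
With $\Delta=\frac1n\sum_k\langle g_k,z\rangle g_k-Sz$, we have
$$F=w-\varepsilon z+R\Delta+\langle\mu,z\rangle R(\hat\mu-\mu). \tag{17}$$
Since $|\langle\mu,z\rangle|\le B/\sqrt\varepsilon$, the last term has norm $\lesssim\sqrt{\Lambda/(\varepsilon\ell)}$ with probability at least $1-\ell^{-3}$. For large $M_0$ this is at most $1/8$.

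We claim that, with probability $1-O(\ell^{-2})$, $|\langle R\Delta,a_i\rangle|\le1/8$ for all $i$. Fix $i$. Condition on $a_i$ and on the $g_k'$, assume (16), and put $b=Ra_i$. By Bernstein's inequality each $g_k$ satisfies, except with probability $\ell^{-10}$,
$$|\langle g_k,b\rangle|\le U,\qquad|\langle g_k,z\rangle|\le V,$$
where
$$U^2\asymp\Lambda^4\Big(\frac1T+\frac1r\Big),\qquad V^2\asymp\Lambda^2\Big(\frac1\varepsilon+\frac1{r\varepsilon^2}\Big).$$
These bounds also hold for a $g_k$ that contains $a_i$, because fixing one summand shifts $g_k$ by $O(r^{-1/2})$. There is at most one such $k$, and it contributes $\lesssim UV/T$ to $\langle\Delta,b\rangle$.

The other products $\langle g_k,b\rangle\langle g_k,z\rangle$ are independent with mean $\langle b,Sz\rangle$. Setting them to zero when the bounds above fail changes their means by $O(\ell^{-8})$. They are then bounded by $UV$ and have second moment $\lesssim U^2/\varepsilon$. Note also that $\varepsilon V^2/T\lesssim\Lambda^2$. A second application of Bernstein's inequality gives, except with probability $O(\ell^{-3})$,
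$$\langle\Delta,b\rangle^2\lesssim\frac{U^2}{\varepsilon T}\Big(\Lambda+\Lambda^2\,\frac{\varepsilon V^2}T\Big)+\ell^{-16}\lesssim\frac{\Lambda^8}\varepsilon\Big(\frac1{T^2}+\frac1\ell\Big)+\ell^{-16}.$$
For large $M_0$ this is at most $1/64$. A union bound over $i$ proves the claim.

On these events (17) gives $\langle F,a_i\rangle\ge\frac34-\varepsilon\langle z,a_i\rangle$ and $\|F\|\le B+\|\Delta\|+\frac18$. Since $(2x-\frac12)_+\le2x^2$, it follows that
$$H[2F]\lesssim\varepsilon^2\sum_i\langle z,a_i\rangle^2+1+\|\Delta\|^2 .$$
The first term has expectation at most $B^2\ell\varepsilon$. For the last,
$$\mathbb E\|\Delta\|^2\le\frac1n\,\mathbb E\big[\|g_1\|^2\langle g_1,z\rangle^2\big]\lesssim\frac{\Lambda}{\varepsilon T}\lesssim\ell\varepsilon .$$
Lemma 2.3 now gives $\mathbb E\,\mathrm{Err}(\hat F)\lesssim\Lambda^2\varepsilon$, which is the second bound because $(T\ell)^{-1/2}=\sqrt r/\ell$.

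For the final statement, each of the inequalities $T^{-2}\le\sqrt r/\ell$ and $\sqrt r/\ell\le1/r$ is equivalent to $T\ge\ell^{1/3}$. □

The next theorem shows that the threshold $\ell^{1/3}$ is real. It applies to every way of choosing the coefficients, even one that knows $P$.

THEOREM 4.2. *For every $\delta\in(0,1/3]$ there is a $B$ such that the following holds for all large $\ell$ and every split $\ell=rT$ with $T\le\ell^{1/3}$. There is a distribution satisfying (15) for the linear kernel such that, for any fixed costs $C_1,\dots,C_T\in(0,\infty]$, with probability at least $1/2$,*
$$\inf_{c\in\mathbb R^T}\mathrm{Err}(F_c)\ge\frac{\ell^{-\delta}}{r}.$$

The construction contains one coordinate that every accurate classifier needs. Machines with a large cost never use it. Machines with a small cost use it only together with too much noise.

**Proof:** Put
$$s=\lceil1/\delta\rceil,\qquad k=9s+9,\qquad\varepsilon=\ell^{-\delta}/r,\qquad D=\lceil T\ell^{\delta/2}\rceil .$$
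A classifier is a vector $(p,u,v,z)\in\mathbb R\times\mathbb R^k\times\mathbb R\times\mathbb R^D$. Labels are fair signs independent of $y\mathbf x$. We describe the possible values of $y\mathbf x$ by the margins they give:

- $2D$ equally likely *common* points, with margins $p\pm z_j$;
- $k$ *rare* points of probability $\varepsilon$ each, with margins $u_j-p$;
- one *special* point of probability $\varepsilon$, with margin $v+(k-1)p-\sum_ju_j$.

The choice $p=1$, $u_j=2$, $v=k+2$, $z=0$ gives margin $1$ everywhere. Rescaling the inputs into the unit ball only reparametrizes the costs. So (15) holds with $B$ depending only on $k$, and we may compute with the unscaled points.

A classifier with error below $\varepsilon$ must be correct on every point. This forces $v>p>\max_j|z_j|$, and hence
$$|z|<\sqrt D\,v. \tag{18}$$

Let $n_t$ be the number of special points in subsample $t$. With probability tending to one, the following three facts hold.

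1. Each subsample has at most $s$ points that are not common. The failure probability is at most $T((k+1)r\varepsilon)^{s+1}$.
2. In each subsample, each common point occurs between $0.9\,r/(2D)$ and $1.1\,r/(2D)$ times. This follows from Chernoff's bound, since $r/D\ge\ell^{1/6}/2$.
3. $\sum_tn_t\le T\ell^{-3\delta/4}$. This follows from Markov's inequality.

*Large cost, $C_tr>1/2$.* First train without the special points, so that $v=0$. We claim that $p\ge1/8$. For $C_t=\infty$ the constraints give $p\ge1$. For finite $C_t$, suppose $p<1/8$. Then for each $j$ one of the margins $p\pm z_j$ is below $1$, and all copies of that point have $\alpha=C_t$. Hence $p\ge C_t(0.45r-s)>1/8$, a contradiction.

At most $s$ of the $u_j$ are nonzero. Each nonzero one comes from a support vector, so it is at most $1+p\le9p$. The special point therefore has margin at least $(k-1-9s)p\ge1$. Putting it back does not change the solution, and these machines have $v=0$.

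*Small cost, $C_tr\le1/2$.* Here $p\le C_t(r+ks)\le0.6$ and $|z_j|\le1/D$, so all common points have $\alpha=C_t$. Thus $z=C_t\xi_t$, where $\xi_t\in\mathbb R^D$ is the vector of signed counts of the common points. Also $0\le v\le C_tn_t$.

Consider any combination, and let $b$ be the vector with entries $c_tC_t$ over the machines of small cost. Its coordinates satisfy
$$v\le|b|\sqrt{sT\ell^{-3\delta/4}},\qquad|z|\ge\Big|R\sum_tb_t\xi_t\Big|, \tag{19}$$
where $R$ projects on the orthogonal complement of the $z$-parts of the machines of large cost. If no machine has small cost, then $v=0$ and (18) already fails.

Otherwise, condition on everything except the signs $\pm$ of the common points in the subsamples of small cost. This fixes $R$, which has rank at least $D-T$. With probability tending to one, every index $j$ occurs between $0.9\,r/D$ and $1.1\,r/D$ times in every subsample. For a unit vector $b$ we can then write $R\sum_tb_t\xi_t=X\omega$, where $\omega$ is a vector of independent random signs and
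$$0.8r\le\|X\|_{\mathrm{HS}}^2\le1.1r,\qquad\|X\|^2_{\mathrm{op}}\le1.1r/D .$$
Rudelson and Vershynin (2013) show that
$$\Pr\big(\big||X\omega|-\|X\|_{\mathrm{HS}}\big|>x\big)\le2\exp\big(-x^2/(\kappa\|X\|_{\mathrm{op}}^2)\big).$$
Hence $|X\omega|/\sqrt r\in[0.8,1.2]$ except with probability $2e^{-D/\kappa}$. Since $D/T\to\infty$, this holds with probability tending to one on a whole $1/4$-net of the unit sphere with at most $9^T$ points. The map $b\mapsto R\sum_tb_t\xi_t$ then has norm at most $1.6\sqrt r$ and smallest singular value at least $0.4\sqrt r$.

By (19), any combination satisfying (18) would give
$$0.16\,r<DsT\ell^{-3\delta/4}\le2sT^2\ell^{-\delta/4}.$$
This is impossible for large $\ell$, because $T^2\le r$. □

## 5. Conclusions

We have given generalization bounds for adaptive combinations of kernel machines whose two layers are trained on the same data. For the square loss, under (3) and with the stated regularization, splitting the training set costs only a constant factor in the rate, however fine the split. This supports the experimental observation of Evgeniou et al. (2004), and it removes the limit on the number of machines that fixed coefficients impose.

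For SVMs on separable data the same observation fails in the worst case. The least favorable split uses about $\ell^{1/3}$ machines. There the best exponent valid for all margins is $2/3$, against $1$ for a single machine.

Several questions remain. The constant in Theorem 3.1 depends on $B$ and $\sigma$, and we have not treated regression functions outside the RKHS or the faster rates available for smoother ones. We do not know whether the bound $\sqrt r/\ell$ is sharp for our second layer when $T$ is much larger than $\ell^{1/3}$. Overlapping subsamples, and ensembles with several different kernels, are also left open.
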